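# A full-NT step interior-point method for well-posed Coulomb friction problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a full Nesterov–Todd step interior-point method for the discrete contact problem with the exact Coulomb law, a nonconvex complementarity problem over $N$ circular cones. Suppose that the problem is well-posed: its solution is unique and Lipschitz in the load, with condition number $\Lambda$. Then the method needs $O(\Lambda^3\sqrt N\log(2N\Lambda/\varepsilon))$ iterations. Under an additional frictional $P_*(\kappa)$ condition, the factor before the logarithm drops to $(1+\kappa)\sqrt N$. For positive definite matrices the method covers all friction coefficients below the critical one at which uniqueness is lost. For contacts of dimension at most three, its Newton system becomes singular at some center above that value. The central path carries a weight that depends on the problem. We show that every fixed barrier-type smoothing has multiple centers on some well-posed problem with two planar contacts. Finally, we show that uniqueness with any fixed safety factor on the friction coefficient leaves the problem as hard as the P-matrix linear complementarity problem.

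**Keywords:** circular cone, Coulomb friction, Euclidean Jordan algebra, interior-point methods

## 1. Introduction

The complexity theory of interior-point methods (IPMs) rests on monotonicity, or on a controlled loss of it. Nesterov and Todd [14] and Schmieta and Alizadeh [15] developed primal-dual methods for symmetric cones. Kojima et al. [10] treated the nonmonotone $P_*(\kappa)$ linear complementarity problems (LCPs), and Wang and Lesaja [17] gave a full Nesterov–Todd (NT) step method for their Cartesian analogue over symmetric cones. Darvay and Takács [3] derived a new search direction by transforming the centering equations. Kheirfam [8] carried it over to optimization on $N$ circular cones and obtained an iteration bound of order $\sqrt N$ times a logarithm.

A main reason for studying circular cones, cited in [8], is that they describe the frictional forces in a grasp. However, Coulomb's law is not the optimality condition of a circular cone program, because a sliding contact does not move along the normal to the friction cone. The resulting problem is nonconvex and may have several solutions. The classical fixed-point iteration converges for sufficiently small friction [5], and sharp critical coefficients for uniqueness were studied by Andersson et al. [2]. Solvers are surveyed in [1]; see [16] for a recent splitting method. Kanno et al. [7] formulated the law as a second-order cone complementarity problem, and the simulator of Howell et al. [6] solves such a formulation by an IPM. Another Jordan-algebraic formulation, used for example in [9], is based on the correction of De Saxcé and Feng [4]. We know of no iteration bound for an IPM applied to the exact law.

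We prove such a bound and study its range of validity.

- Every well-posed problem is solved by full NT steps in the direction of [3, 8], provided that the normal complementarity condition receives a large enough weight (Theorem 1).
- For a positive definite matrix, this includes every subcritical friction coefficient. For contacts of dimension at most three, no weight keeps the Newton system nonsingular for all loads at a supercritical coefficient (Theorem 2).
- No fixed weight suffices. The central paths of both formulations above have multiple centers on well-posed, symmetric positive definite problems with two planar contacts (Theorem 3).
- A polynomial-time algorithm for symmetric positive definite planar problems, even at a fixed small fraction of the critical coefficient, would solve the P-matrix LCP (Theorem 4). No polynomial algorithm is known for that problem [12].

The main idea is as follows. A linearized centering equation may describe a contact that opens freely while resisting tangential motion. No difference of two Coulomb states behaves in this way, so uniqueness gives no control over such a linearization. A weight $\omega$ forces the linearizations to lie within relative distance $O(1/\omega)$ of true differences.

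Section 2 describes the problem and Section 3 presents the algorithm. Section 4 contains its analysis, Section 5 treats its range of validity, and Section 6 concludes.

We write $r=(r_0;\bar r)$ for a vector with first entry $r_0$, and semicolons stack vectors in a column. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. A matrix $W$, symmetric or not, is positive definite if $r^TWr>0$ for $r\ne0$. Block indices are dropped when only one block is involved. Iteration bounds refer to exact arithmetic.

## 2. Coulomb friction and the related Jordan algebra

Let $n=n_1+\dots+n_N$ with $n_j\ge2$, and let $\theta_j\in(0,\pi/2)$. Given a nonzero matrix $W\in\mathbb R^{n\times n}$ and a load $q\in\mathbb R^n$, we seek a force $r$ and a velocity $u=Wr+q$ whose blocks satisfy

$$r_0\ge\cot(\theta_j)\|\bar r\|,\qquad u_0\ge0,\qquad r_0u_0=0,\qquad \bar r^T\bar u=-\tan(\theta_j)\,r_0\|\bar u\|. \tag{1}$$

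The friction coefficient of contact $j$ is $\tan\theta_j$. The substitution $(\bar r,\bar u)\mapsto(\cot(\theta_j)\bar r,\tan(\theta_j)\bar u)$ changes $W$ by a congruence and makes every angle $\pi/4$. We use these coordinates from now on, and write $\mathcal Q=\{r:r_0\ge\|\bar r\|\}$.

A pair $(r,u)$ satisfying (1) in every block is a *state*. The set $\mathcal G$ of states is closed and is invariant under separate positive scalings of $r$ and $u$. An *$\varepsilon$-solution* is a state with $\|u-Wr-q\|\le\varepsilon$.

Let $\mathcal D$ be the closure of $\mathcal G-\mathcal G$. Inequalities of the following kind underlie the uniqueness theory of friction; compare [2].

**Lemma 1.** *A pair $(r,u)$ lies in $\mathcal D$ if and only if each block satisfies one of the conditions*

$$\text{(D1)}\quad r_0u_0\le0,\ \ \|\bar r\|\le|r_0|;\qquad\qquad \text{(D2)}\quad u_0=0,\ \ \bar r^T\bar u\le|r_0|\|\bar u\|.$$

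*It lies in $\mathcal G-\mathcal G$ if each block satisfies (D1), or satisfies (D2) with $\bar u=0$ or with strict inequality.*

*Proof.* Consider one block of two states $(r,u)$ and $(r',u')$. If $u_0$ or $u_0'$ is positive, then one of the forces vanishes and the difference satisfies (D1). Otherwise the difference satisfies (D2), since

$$(\bar r-\bar r')^T(\bar u-\bar u')\le-(r_0-r_0')(\|\bar u\|-\|\bar u'\|).$$

For the converse we may change the sign of a block. A block satisfying (D1) with $r_0\ge0\ge u_0$ equals $(r,0)-(0,-u)$. A block with $u=0$ is a difference of two states with zero velocity.

Now let (D2) hold strictly with $r_0\ge0$. Put $\xi=\bar u/\|\bar u\|$ and $r'=R(1;\xi)$. Then $(r',-u)$ is a state. So is $(r'+r,0)$ for large $R$, because $\xi^T\bar r<r_0$. All remaining blocks satisfying (D2) are limits of these. $\square$

The *condition number* $\Lambda$ is the least constant such that

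$$\|W\|\,\|r\|\le\Lambda\|u-Wr\|\qquad\text{for all }(r,u)\in\mathcal D. \tag{2}$$

We call $W$ *well-posed* if $\Lambda<\infty$. This says that solutions are unique and Lipschitz in the load. Their existence will follow from Theorem 1. We record three consequences of the definition.

- Taking $u=0$ gives $\Lambda\ge\|W\|\|W^{-1}\|\ge1$.
- By compactness, $W$ is well-posed exactly when $(r,Wr)\in\mathcal D$ implies $r=0$.
- The smallest $E$ with $(W+E)r=u$ has norm $\|u-Wr\|/\|r\|$. Hence $\|W\|/\Lambda$ is the distance from $W$ to the matrices having two solutions for some load. In particular, well-posedness is an open property.

We use the Jordan product $a\circ b=(a^Tb;a_0\bar b+b_0\bar a)$, with identity $e=(1;0)$. The eigenvalues of $a$ are $a_0\pm\|\bar a\|$, and their product is $\det a$. For $g\in\operatorname{int}\mathcal Q$, the quadratic representation $P(g)$ is symmetric positive definite and its powers $P(g)^{\pm1/2}$ map $\mathcal Q$ onto itself. Moreover,

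$$P(g)^{1/2}e=g,\qquad P(g)e=(\|g\|^2;2g_0\bar g),\qquad \|P(g)^{1/2}\|=\lambda_{\max}(g).$$

The algorithm works in the product algebra of rank $3N$ whose cone of squares is $\mathcal K=\prod_j(\mathbb R_+\times\mathcal Q)$. The Frobenius norm, which is the Euclidean norm of the eigenvalues, satisfies

$$\|a\|\le\|a\|_F\le\sqrt2\|a\|,\qquad \|a\circ b\|_F\le\max_i|\lambda_i(a)|\,\|b\|_F.$$

## 3. Feasible full-NT step IPM

In Sections 3 and 4 we scale the data so that $\|W\|=1$ and $\|q\|\le1$.

### 3.1. Weighted central path

Fix a weight $\omega\ge1$. Give each contact an extra variable $z_0$, and put

$$z=(z_0;\bar u),\qquad x=(\omega r_0;r),\qquad s=(u_0;z).$$

For every $\omega$, the pair $(r,u)$ is a state exactly when the extra variables can be chosen so that $x,s\in\mathcal K$ and $x\circ s=0$. We call $(r,u,z_0)$ *interior* if $x,s\in\operatorname{int}\mathcal K$.

A *$\mu$-center* is an interior point with $u=Wr+q$ and $x\circ s=\mu e$. Eliminating $z_0$ gives, in each block,

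$$u=\mu\Psi_\omega(r),\qquad \Psi_\omega(r)=\Big(\frac1{\omega r_0};\,-\frac{\bar r}{\det r}\Big). \tag{3}$$

The choice $\omega=1$ gives the centering equations of [6].

### 3.2. Search directions

At an interior point let $w$ be the NT scaling point, so that $P(w)s=x$. Define

$$v=\frac{P(w)^{-1/2}x}{\sqrt\mu}=\frac{P(w)^{1/2}s}{\sqrt\mu},\qquad d_x=\frac{P(w)^{-1/2}\Delta x}{\sqrt\mu},\qquad d_s=\frac{P(w)^{1/2}\Delta s}{\sqrt\mu},$$

where $\Delta x$ and $\Delta s$ are the changes caused by $(\Delta r,\Delta u,\Delta z_0)$. Proximity is measured by $\delta=\|v^2-e\|_F$. The Newton system is the square linear system

$$\Delta u=W\Delta r,\qquad d_x+d_s=p. \tag{4}$$

As in [3, 8], we take $p=(2v^2-e)^{-1}\circ(v-v^3)$, for which

$$v^2+v\circ p-e=(2v^2-e)^{-1}\circ(v^2-e)^2. \tag{5}$$

Other algebraically equivalent transformations of this type change only the right-hand side $p$. They therefore cannot repair a singular system (4).

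Unlike in [8], $d_x$ and $d_s$ are not orthogonal. Let $\chi_\omega\in[1,\infty]$ be the least constant such that

$$\|d_x\|\le\chi_\omega\|d_x+d_s\|$$

for all directions with $\Delta u=W\Delta r$, at all interior points with $\delta\le\frac14$, for all $\mu$ and all loads. If $\chi_\omega<\infty$, then (4) has a trivial kernel at these points and is uniquely solvable.

### 3.3. The algorithm

A *full step* adds the solution of (4) to $(r,u,z_0)$. Following the two-phase idea of [13], we first run an auxiliary path backwards.

> **Input:** $\varepsilon\in(0,1)$, $\omega\ge1$ and a finite $\chi\ge\chi_\omega$. Put $\tau=1/(72\chi^2)$ and $\gamma=\tau/(2\sqrt N)$.
>
> **Phase I.**
> 1. Set $\mu=1$, and set $r=z=e$ and $u_0=1/\omega$ in each block.
> 2. If replacing $u$ by $Wr+q$ gives an interior point with $\delta\le2\tau$, make this replacement, take a full step and go to Phase II.
> 3. Otherwise set $\mu:=\mu/(1-\gamma)$, take a full step and return to 2.
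>
> **Phase II.** While $4\sqrt{N\mu}>\varepsilon$, set $\mu:=\mu/(1+\gamma)$ and take a full step.
>
> **Output:** the state constructed in Lemma 5.

## 4. Analysis of the algorithm

We first bound $\chi_\omega$. Consider one block of an interior point with $\delta\le\frac14$. By homogeneity we may take $\mu=1$. Write

$$w=(w_*;g),\qquad v=(v_*;v'),\qquad d_x=(d_*;d'),\qquad p=d_x+d_s=(p_*;p'),$$

and put $P=P(g)$, $\hat g=g/\|g\|$, $k=u_0/r_0$ and $h=\omega k\|g\|^2$. Since $w_*^2=\omega/k$,

$$d_x=\big(\sqrt{\omega k}\,\Delta r_0;\,P^{-1/2}\Delta r\big),\qquad d_s=\big(\sqrt{\omega/k}\,\Delta u_0;\,P^{1/2}\Delta z\big). \tag{6}$$

We have $h=v_*^2\|g\|^2/r_0^2$ and $g_0^2\le\|g\|^2\le2g_0^2$. Also, $r_0=g^Tv'$ lies between $\lambda_{\min}(v')g_0$ and $\lambda_{\max}(v')g_0$, and the eigenvalues of $v^2$ lie in $[\frac34,\frac54]$. Together with $\Delta r_0=g^Td'$, this gives

$$\tfrac12\le h\le4,\qquad d_*=\sqrt h\,\hat g^Td'. \tag{7}$$

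Multiplying $P^{-1/2}\Delta r+P^{1/2}\Delta z=p'$ by $g^T$ gives

$$\Delta r_0+\|g\|^2(\Delta z_0+\xi^T\Delta\bar u)=g^Tp',\qquad \xi=\frac{2g_0\bar g}{\|g\|^2},\quad\|\xi\|\le1. \tag{8}$$

The next lemma is the key estimate.

**Lemma 2.** *If $W$ is well-posed and $\omega\ge16\Lambda$, then $\chi_\omega\le41\Lambda\sqrt\omega$.*

*Proof.* Fix a direction with $\Delta u=W\Delta r$, and let $p=d_x+d_s$.

*Step 1: removing $p$.* In each block we construct another direction with the same $p$, not required to satisfy $\Delta u=W\Delta r$, such that

$$\|\Delta r\|\le2\|p\|,\qquad\|\Delta u\|\le\|p\|,\qquad\|d_x\|\le\sqrt5\|p\|. \tag{9}$$

If $\|g\|\ge1$, take $\Delta r=\Delta z=P^{1/2}(I+P)^{-1}p'$. This vector has norm at most $\|p\|/2$. Further, $\|d'\|\le\|p\|$, and so $|d_*|\le2\|p\|$ by (7). Put $\Delta u_0=\sqrt{k/\omega}\,(p_*-d_*)$. Since $\sqrt{k/\omega}=\sqrt h/(\omega\|g\|)\le\frac18$, we obtain (9).

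If $\|g\|<1$, take $\Delta u=0$ and $d'=p'-\Delta z_0\,g$, with $\Delta z_0$ chosen so that $\hat g^Td'=p_*/\sqrt h$. Then $d_*=p_*$ and $\|d'\|^2\le\|p'\|^2+2p_*^2$. As $\|P^{1/2}\|\le\sqrt2$, (9) holds again.

Subtract this direction from the given one. The remainder, for which we keep the same symbols, satisfies

$$\Delta u=W\Delta r+f,\qquad\|f\|\le3\|p\|,$$

and in each block $\Delta r=-P\Delta z$ and $\Delta u_0=-k\Delta r_0$.

*Step 2: the remainder is close to $\mathcal D$.* A block with $\|\Delta\bar r\|\le|\Delta r_0|$ satisfies (D1). In any other block $\Delta r\notin\mathcal Q\cup-\mathcal Q$. Since $P$ preserves $\mathcal Q$, the same holds for $\Delta z$; that is, $|\Delta z_0|<\|\Delta\bar u\|$. From $\Delta r^T\Delta z\le0$ we get

$$\Delta\bar r^T\Delta\bar u\le|\Delta r_0|\|\Delta\bar u\|,$$

and (8), with right-hand side zero, gives

$$|\Delta u_0|=k|\Delta r_0|\le2k\|g\|^2\|\Delta\bar u\|\le\frac8\omega\|\Delta\bar u\|.$$

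Replacing $\Delta u_0$ by zero in these blocks makes them satisfy (D2). Hence (2) yields

$$\|\Delta r\|\le\Lambda\Big(\|f\|+\frac8\omega\|\Delta u\|\Big)\le\Lambda\|f\|+\tfrac12\big(\|\Delta r\|+\|f\|\big).$$

It follows that $\|\Delta r\|\le3\Lambda\|f\|$ and $\|\Delta u\|\le4\Lambda\|f\|$.

*Step 3: the scaled norm.* In every block, (7) and (8) give $|\Delta z_0|\le2\omega|\Delta u_0|+\|\Delta\bar u\|$. Thus

$$\|d_x\|^2\le5\|d'\|^2=-5\Delta r^T\Delta z\le15\omega\|\Delta r\|\|\Delta u\|.$$

Summing over the blocks and applying the Cauchy–Schwarz inequality, we find that the remainder has $\|d_x\|^2\le1620\,\omega\Lambda^2\|p\|^2$. Adding the bound in (9) proves the lemma. $\square$

The second bound does not involve $\Lambda$. For $u=Wr$ put

$$\pi_j=\omega r_0^ju_0^j+(\bar r^j)^T\bar u^j-|r_0^j|\|\bar u^j\|.$$

By analogy with [10, 17], we say that $W$ has the *frictional $P_*(\kappa)$ property* for the weight $\omega$, where $\kappa\ge0$, if

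$$\sum_j\pi_j+4\kappa\sum_j\max\{\pi_j,0\}\ge0\qquad\text{for all }r. \tag{10}$$

**Lemma 3.** *Condition (10) implies $\chi_\omega^2\le3(1+4\kappa)$.*

*Proof.* Evaluate $\pi_j$ at $\Delta r$. In each block put $\alpha=\hat g^Td'=\Delta r_0/\|g\|$ and $b=(d_*;d'-\alpha\hat g)$. By (6) and (8),

$$\pi_j\le d_x^Td_s-\Delta r_0(\Delta z_0+\xi^T\Delta\bar u)=d_x^T(p-d_x)-\alpha(\hat g^Tp'-\alpha)=b^T(p-b).$$

In particular $\pi_j\le\|p^j\|^2/4$. For the full vectors, (10) now gives $b^T(p-b)\ge-\kappa\|p\|^2$, whence $\|b\|\le\sqrt{1+4\kappa}\,\|p\|$. By (7), $\alpha^2\le2d_*^2$ in each block, so $\|d_x\|^2\le3\|b\|^2$. $\square$

We return to general $\mu$. We use the following standard consequence of [15, Lemma 30], also used in the proof of [8, Lemma 3]. If $v+d_x$ and $v+d_s$ lie in $\operatorname{int}\mathcal K$, then the new point is interior and its proximity satisfies

$$\delta_+\le\|(v+d_x)\circ(v+d_s)-e\|_F. \tag{11}$$

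**Lemma 4.** *If $\delta\le2\tau$, a full step gives an interior point with $\delta_+\le\tau$. If $\delta\le\tau$, replacing $\mu$ by $\mu/(1\pm\gamma)$ gives $\delta\le2\tau$.*

*Proof.* For $t^2\ge\frac34$ and $t>0$ we have $t/(2t^2-1)\le2$. Hence $\|p\|_F\le4\tau$, so $\|d_x\|\le4\chi\tau$ and $\|d_s\|\le8\chi\tau$. The Frobenius norms of $d_x$ and $d_s$ are thus smaller than $\lambda_{\min}(v)$, and the new point is interior. By (5) and (11),

$$\delta_+\le2\delta^2+\|d_x\|_F\|d_s\|_F\le8\tau^2+64\chi^2\tau^2\le\tau.$$

The update of $\mu$ multiplies $v^2$ by $1\pm\gamma$. The new proximity is at most $(1+\gamma)\tau+\gamma\sqrt{3N}\le2\tau$. $\square$

**Lemma 5.** *From an interior point with $\delta\le\frac14$ one can compute a state $(\hat r,\hat u)$ such that $\|r-\hat r\|$ and $\|u-\hat u\|$ are at most $2\sqrt{N\mu}$.*

*Proof.* In each block, $r_0u_0$ and $r^Tz$ are at most $\frac54\mu$. If $r_0\le\sqrt\mu$, take $(\hat r,\hat u)=(0,u)$.

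Otherwise $u_0\le\frac54\sqrt\mu$. Use the spectral decomposition to write $r-z=\hat r-\hat z$ with $\hat r,\hat z\in\mathcal Q$ and $\hat r^T\hat z=0$. Let $\hat u$ be $\hat z$ with its first entry replaced by zero. Then $(\hat r,\hat u)$ is a state, and

$$\|r-\hat r\|^2=\|z-\hat z\|^2=(r-\hat r)^T(z-\hat z)\le r^Tz\le\tfrac54\mu.$$

In both cases each of the two distances is at most $2\sqrt\mu$ in the block. $\square$

We can now prove the main result.

**Theorem 1.** *Let $W$ be well-posed, with $\|W\|=1$ and $\|q\|\le1$. The friction problem has exactly one solution $r^*$. For any $\omega\ge1$ and any finite $\chi\ge\chi_\omega$, the algorithm returns an $\varepsilon$-solution with $\|\hat r-r^*\|\le\Lambda\varepsilon$ after*

$$O\Big(\chi^2\sqrt N\log\frac{2\omega\chi\Lambda N}{\varepsilon}\Big)$$

*full NT steps, where the implied constant is absolute. In particular:*

*(i) One may always take $\omega=16\Lambda$ and $\chi=164\Lambda^{3/2}$. This gives $O(\Lambda^3\sqrt N\log(2N\Lambda/\varepsilon))$ steps.*

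*(ii) If (10) holds, one may take $\chi^2=3(1+4\kappa)$.*

*Proof.* The initial point is a $1$-center for a load $q^0$ with $\|q^0\|\le2\sqrt N$. By Lemma 4, the iterates of Phase I satisfy $\delta\le\tau$ and $u=Wr+q^0$. Apply (2) to the state of Lemma 5, which lies in $\mathcal D$ because zero is a state. Since $\mu\ge1$, we get

$$\|r\|\le2\sqrt{N\mu}+\Lambda\big(\|q^0\|+4\sqrt{N\mu}\big)\le8\Lambda\sqrt{N\mu}.$$

As $x-\sqrt\mu\,\lambda_{\min}(v)w\in\mathcal K$, we have $\lambda_{\max}(w)\le2\omega\|r\|/\sqrt\mu$. Replacing $q^0$ by $q$ is therefore a move with $d_x=0$ and

$$\|d_s\|\le\frac{2\omega\|r\|\,\|q-q^0\|}{\mu}\le\frac{48\omega\Lambda N}{\sqrt\mu}.$$

Once $\sqrt\mu\ge96\omega\Lambda N/\tau$, this move gives an interior point, and (11) bounds its proximity by $\tau+2\|d_s\|\le2\tau$. So Phase I ends by then.

Lemma 4 also applies throughout Phase II. Each update changes $\log\mu$ by at least $\gamma/2$ in absolute value, which gives the iteration count. By Lemma 5 the output has residual at most $4\sqrt{N\mu}\le\varepsilon$.

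Lemmas 2 and 3 give (i) and (ii). In particular, $\varepsilon$-solutions exist for every $\varepsilon$. By (2) they converge as $\varepsilon\to0$, and the limit is a solution because $\mathcal G$ is closed. Uniqueness and the error bound also follow from (2). $\square$

The number $\Lambda$ need not be known. One can use the guesses $1,2,4,\dots$ in (i), abandoning a run when a step is undefined, leaves the interior or violates $\delta\le\tau$, or when Phase I exceeds its bound. Every completed run returns an $\varepsilon$-solution, and the total number of steps has the same order.

Well-posedness is a transversality condition. It can therefore also be exploited by nonconvex alternating projections (compare [11]), at a rate governed by $\Lambda$, and we do not claim that (i) improves on such rates. In (ii), however, $\Lambda$ appears only inside the logarithm. For example, let $W=I+E+A$, where $\|E\|\le\frac14$ and $A$ is any positive semidefinite matrix acting on the normal components $r_0^j$. Then (10) holds with $\omega=1$ and $\kappa=0$, although $\Lambda$ can be arbitrarily large.

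## 5. Range of validity

### 5.1. The critical friction coefficient

Fix the original matrix and multiply all friction coefficients by $\sigma>0$. Let $\sigma_c$ be the supremum of those $\sigma$ for which no load has two solutions. Part (i) of the next theorem is close to the sharp uniqueness bounds of [2]. We prove the form that we need.

**Theorem 2.** *Let $W$ be positive definite.*

*(i) If $\sigma<\sigma_c$, the problem is well-posed, so Theorem 1 applies.*

*(ii) If $\sigma>\sigma_c$ and all $n_j\le3$, then for every $\omega$ the system (4) is singular at some center of some load.*

*Proof.* Normalize the coordinates for the given $\sigma$. If the friction is multiplied by a further factor $\rho$, Lemma 1 holds with $\rho|r_0|$ in place of $|r_0|$. Denote the resulting cone by $\mathcal D^\rho$.

For vectors $\xi_j\in\mathbb R^{n_j-1}$, let $\Xi$ act blockwise by $\Xi r=(r_0;\bar r-\xi_jr_0)$. For symmetric $S$ with $0\preceq S\preceq I$, put

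$$F(\xi,S)=\det\big((I-S)\Xi+SW\big).$$

This function is affine in each $\xi_j$, which enters only one column. If $(I-S)r+SWr=0$, then with $y=r-Wr$ we have $r=Sy$ and $r^TWr=-y^TS(I-S)y\le0$, so $r=0$. As $F(0,0)=1$, it follows that $F(0,S)>0$.

Call a block diagonal $S$ *admissible* if each block is $\operatorname{diag}(a,0)$ with $a\in[0,1]$, or $\operatorname{diag}(1,T)$ with $0\preceq T\preceq I$.

*Claim.* If $F(\xi,S)\ge0$ for all admissible $S$ and all $\|\xi_j\|\le\rho'$, then the problem is well-posed for every factor $\rho<\rho'$.

Let $(r,u)\in\mathcal D^\rho$ with $u=Wr$. We choose an admissible $S$ and $\|\xi_j\|\le\rho$ with $(I-S)\Xi r+Su=0$. In a (D1) block, choose $\xi_j$ and $a$ with $\bar r=\xi_jr_0$ and $(1-a)r_0+au_0=0$. In a (D2) block, choose $\xi_j$ so that $y=\bar r-\xi_jr_0$ satisfies $y^T\bar u\le0$. Then take $T=yy^T/(y^T(y-\bar u))$, or $T=0$ if $y=0$.

Write each $\xi_j$ as a convex combination of $0$ and $(\rho'/\rho)\xi_j$. Expanding $F$ gives

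$$F(\xi,S)\ge(1-\rho/\rho')^NF(0,S)>0.$$

Hence $r=0$, which proves the claim.

(i) Choose $\rho'>1$ for which uniqueness holds. Let $S$ be admissible with $0\prec T\prec I$ in all blocks of the second kind, and let $\|\xi_j\|\le\rho'$. If $F(\xi,S)=0$, a kernel vector $r\ne0$ gives a pair $(r,Wr)$ satisfying the conditions in the last sentence of Lemma 1 for the factor $\rho'$. That pair is a difference of two states with the same load, contradicting uniqueness. So $F(\xi,S)>0$ by connectedness in $\xi$. Passing to the limit gives $F\ge0$ for all admissible $S$, and the claim applies with $\rho=1$.

(ii) Suppose that (4) is nonsingular at every center. Every $r$ with blocks in $\operatorname{int}\mathcal Q$ is a $1$-center for some load. At such a point, $d_x+d_s=0$ is the linearization of (3):

$$\Delta u_0=-k\Delta r_0,\qquad\Delta\bar u=-G(\Delta\bar r-\xi_j\Delta r_0),$$

$$k=\frac1{\omega r_0^2},\qquad G=\frac I{\det r}+\frac{2\bar r\bar r^T}{(\det r)^2},\qquad\xi_j=\frac{2r_0\bar r}{\|r\|^2}.$$

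Thus $F(\xi,S)\ne0$ for the blocks $S_j=\operatorname{diag}((1+k)^{-1},(I+G)^{-1})$. This value is positive when all $\bar r^j=0$, and hence for all interior $r$.

In each block, independently, take one of the following limits. Let $r=Re$ with $R\to0$ or $R\to\infty$, or let $r_0\to\infty$ with $\det r$ and $\eta=\bar r/\|\bar r\|$ fixed. By continuity, $F\ge0$ whenever each pair $(\xi_j,S_j)$ is one of

$$(0,0),\qquad(0,I),\qquad\big(\eta,\operatorname{diag}(1,t(I-\eta\eta^T))\big),\quad\|\eta\|=1,\ t\in[0,1]. \tag{12}$$

For admissible $S$, the function $F$ is affine in each $a$ and in each eigenvalue of each $T$. So it suffices to consider the values $0$ and $1$. Let $\|\xi_j\|\le1$. Since $T$ has order at most two, three cases remain.

- If $S_j=0$ or $S_j=I$, then $F$ does not depend on $\xi_j$.
- If $S_j=\operatorname{diag}(1,0)$, write $\xi_j$ as a convex combination of unit vectors.
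- If $S_j=\operatorname{diag}(1,I-\eta\eta^T)$, then $F$ depends on $\xi_j$ only through $\eta^T\xi_j$, so it suffices to take $\xi_j=\pm\eta$.

Each case reduces to (12). The claim with $\rho'=1$ shows that every smaller friction coefficient gives uniqueness. Hence $\sigma\le\sigma_c$. $\square$

### 5.2. No fixed central path suffices

For the ordinary LCP, one set of centering equations has unique centers for all P-matrices [10]. Coulomb's law has no such smoothing.

**Theorem 3.** *Let $\mathcal Q\subset\mathbb R^2$, and let $\Psi:\operatorname{int}\mathcal Q\to\mathbb R^2$ have a nonconstant first component. Suppose that the distance from the sliding state $((\rho;\rho),(0;-\ell))$ to the graph of $\Psi$ tends to zero as $\rho,\ell\to\infty$. Then there are a well-posed, symmetric positive definite $W\in\mathbb R^{4\times4}$ and a load $q$ for which*

$$Wr+q=(\Psi(r^1);\Psi(r^2))$$

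*has at least two solutions.*

*Proof.* Write the two contacts as $(r_1;r_2)$ and $(r_3;r_4)$. For $c>0$, $|t|<1$ and $L\ne0$, put $y=c(r_1+tr_2)$. Define a symmetric positive definite $W$ by

$$r^TWr=(y+r_3)^2+y^2/c+r_2^2+(r_2+Lr_4)^2.$$

The entries of $u=Wr$ are

$$u_3=y+r_3,\qquad u_1=cu_3+y,\qquad u_2=tu_1+2r_2+Lr_4,\qquad u_4=L(r_2+Lr_4).$$

We first show that $W$ is well-posed. Let $(r,u)\in\mathcal D$. From $r_3u_3\le0$ we get $u_3=\alpha y$ with $\alpha\in[0,1]$, so $u_1=(1+c\alpha)y$. If the first contact satisfies (D2), then $y=0$. If it satisfies (D1), then $0\ge r_1y\ge c(1-|t|)r_1^2$, so $r_1=r_2=0$ and again $y=0$.

Thus $r_3=u_3=u_1=0$ and $r_1=-tr_2$. Lemma 1 now gives $r_4u_4\le0$ and $r_2u_2\le|t||r_2u_2|$. Hence $r^TWr\le0$, and $r=0$.

Next we choose the parameters. Any two points of $\operatorname{int}\mathcal Q$ can be joined in $\operatorname{int}\mathcal Q$ by a zigzag whose edges satisfy $|\Delta r_2|>|\Delta r_1|$. So the graph of $\Psi$ contains two points whose difference satisfies $|\Delta r_2|>|\Delta r_1|$ and $\Delta u_1\ne0$. Put

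$$c=\frac{\Delta u_1}{\Delta r_1+t\Delta r_2},\qquad L=t+\frac{2\Delta r_2-\Delta u_2}{\Delta u_1}.$$

We have $c>0$ on an open interval of values $t\in(-1,1)$. Choose one with $L\ne0$. With $\Delta r_3=\Delta r_4=-\Delta u_1$ we obtain

$$W\Delta r=(\Delta u_1;\Delta u_2;0;\Delta u_4)$$

for some $\Delta u_4$. For every large $R$, the second block of $(\Delta r,W\Delta r)$ is the difference of the sliding states with $(\rho,\ell)=(R+\Delta r_3,R-\Delta u_4)$ and $(\rho,\ell)=(R,R)$.

Replace these two states by nearby points of the graph. We get points $(r,u)$ and $(r',u')$ on the product graph such that $\|r-r'\|\ge|\Delta r_2|$ and

$$f=(u-u')-W(r-r')\to0\qquad\text{as }R\to\infty.$$

A scaled reflection gives a symmetric $E$ with $E(r-r')=f$ and $\|E\|=\|f\|/\|r-r'\|$. For large $R$ the matrix $W+E$ is positive definite and well-posed, and both points have the load $q=u-(W+E)r$. $\square$

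The theorem applies to every $\Psi_\omega$. Indeed, at $r_0=\rho$ the second component equals $-\ell$ for some $\bar r$ within $1/(2\ell)$ of $\rho$, and the first component is at most $1/\rho$. It also applies to the De Saxcé centering equation $r\circ(u+|\bar u|e)=e$, which has the same second component and the first component $1/(r_0+|\bar r|)$.

For $\Psi_\omega$, the example also has a center at which (4) is singular. To see this, note that $r^T\Psi_\omega(r)\le1$ in each block. Bounded loads therefore give bounded $r$, hence bounded $\Psi_\omega(r)$, which keeps $r$ away from the boundary. So the map from $1$-centers to loads is proper. If its Jacobian never vanished, it would be a bijection by Hadamard's theorem.

The order $\Lambda$ of the weight in Lemma 2 is best possible. For $0<t\le1$ consider one planar contact with

$$W_t=\begin{bmatrix}2t&t\\-3&-1\end{bmatrix}.$$

Lemma 1 shows that $W_1$ is well-posed. Since $\mathcal D$ is invariant under positive scaling of $u_0$, we have $\Lambda(W_t)=O(1/t)$. At the $\mu$-center $r=e$, the system (4) is singular exactly when $\det(W_t+\mu\operatorname{diag}(1/\omega,1))=0$. This determinant equals $t$ at $\mu=0$ and $2t-1/(4\omega)$ at $\mu=\frac12$. Hence $\chi_\omega=\infty$ whenever $\omega<1/(8t)$.

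### 5.3. A safety factor does not replace the condition number

One might hope for an algorithm whose running time depends on $\sigma_c/\sigma$ in place of $\Lambda$. The following reduction shows what this would entail.

**Theorem 4.** *Fix an integer $\sigma\ge2$. Consider problems with planar contacts, friction coefficient $1$, rational data and symmetric positive definite $W$, which are still well-posed at friction coefficient $\sigma$. If their solutions can be approximated within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$, then the P-matrix LCP can be solved in polynomial time.*

*Proof.* Consider $0\le x\perp s=Mx+b\ge0$ with integer data and a P-matrix $M$. Its solution $(x,s)$ is a piecewise linear function of $b$. By Cramer's rule it has a Lipschitz constant $H$ of polynomial bit length.

Put $\beta=1/(2\sigma)$ and $\eta=(1+\beta)^{-\ell}$, where $\ell$ is a positive integer. Consider the linear equations

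$$y^{i+1}=y^i+\beta t^i\quad(0\le i<2\ell),\qquad My^0+b+\eta y^{2\ell}=0. \tag{13}$$

Since $M+\eta I$ is nonsingular, they express $y=(y^0;\dots;y^{2\ell-1})$ as $y=c-Bt$, with computable rational $B$ and $c$.

Let $\eta H(1+\|M\|)\le\frac12$. By the contraction principle, some $(x,s)$ solves the LCP with $b+\eta(x-Ms)$ in place of $b$, and $\|(x;s)\|\le2H\|b\|$. Then

$$y^i=x-(1+\beta)^i\eta s,\qquad t=\min\{y,0\}$$

satisfy (13). For a polynomially bounded $\ell$, the vector $y^0$ is close enough to the rational solution of the original LCP that continued fractions recover it. Choose an integer $R\ge2H\|b\|/\eta$, so that $R\ge\|y\|_\infty$.

Take one contact for each entry of $y$. List the normal components $r_{\mathrm n}$ before the tangential components $r_{\mathrm t}$, and put

$$W=\begin{bmatrix}I&B\\B^T&B^TB+\Theta I\end{bmatrix},\qquad a=c+R(I+B)\mathbf 1,\qquad q=-(a;\,B^Ta+\Theta R\mathbf 1),$$

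where $\Theta>0$ and $\mathbf 1$ is the all-ones vector. The matrix $W$ is symmetric positive definite. The pair

$$r=(R\mathbf 1+y;\,R\mathbf 1+t),\qquad u=(0;\,\Theta t)$$

solves the friction problem, and $y^0$ can be read from it. It remains to choose $\Theta$ so that the problem is well-posed at coefficient $\sigma$, and hence also at coefficient $1$.

Let $Z$ be diagonal with entries in $[-\sigma,\sigma]$. A vector $t$ in the kernel of $I+ZB$ gives a solution of (13) with $b=0$ and $t=Zy$. Then $(M+D)y^0=0$ for a positive diagonal matrix $D$, because $\beta\sigma<1$. So $y^0=0$ and $t=0$.

Thus $\det(I+ZB)$ is positive on the whole cube. It is affine in each entry of $Z$, so its minimum occurs at a vertex. Consequently $\|(I+ZB)^{-1}\|\le H'$ on the cube, for a computable $H'$ of polynomial bit length. Choose an integer $\Theta>H'\|B\|^2$ of polynomial bit length.

Now let $(r,u)\in\mathcal D^\sigma$ with $u=Wr$, so that

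$$u_{\mathrm n}=r_{\mathrm n}+Br_{\mathrm t},\qquad u_{\mathrm t}=B^Tu_{\mathrm n}+\Theta r_{\mathrm t}.$$

Since $r_{\mathrm n,j}u_{\mathrm n,j}\le0$, both $|r_{\mathrm n,j}|$ and $|u_{\mathrm n,j}|$ are at most $|(Br_{\mathrm t})_j|$. By Lemma 1, each contact has $|r_{\mathrm t,j}|\le\sigma|r_{\mathrm n,j}|$ or $r_{\mathrm t,j}u_{\mathrm t,j}\le0$. In the first case choose $Z_{jj}\in[-\sigma,\sigma]$ with $r_{\mathrm t,j}+Z_{jj}(Br_{\mathrm t})_j=0$. In the second case $\Theta|r_{\mathrm t,j}|\le|(B^Tu_{\mathrm n})_j|$, and we choose $Z_{jj}=0$. Then

$$\|r_{\mathrm t}\|\le H'\|(I+ZB)r_{\mathrm t}\|\le\frac{H'\|B\|^2}{\Theta}\|r_{\mathrm t}\|.$$

Hence $r_{\mathrm t}=0$ and $r=0$, as required. $\square$

## 6. Conclusion

We have extended full NT steps from circular cone optimization to every well-posed problem with the exact Coulomb law. The extension needs a weight on the normal complementarity condition, and no fixed weight serves all such problems. For positive definite matrices and contacts of dimension at most three, the critical friction coefficient is the exact limit up to which some weight keeps the Newton system nonsingular at all centers. Our results do not settle the behavior at the critical coefficient itself. The best power of $\Lambda$ in Theorem 1, and a rule for choosing a separate weight at each contact, are left for further research.

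## References

[1] Acary, V., Brémond, M. and Huber, O. (2018). On solving contact problems with Coulomb friction: formulations and numerical comparisons. In *Advanced Topics in Nonsmooth Dynamics*. Springer, 375–457.

[2] Andersson, L.-E., Pinto da Costa, A. and Agwa, M. A. (2016). Existence and uniqueness for frictional incremental and rate problems – sharp critical bounds. *ZAMM*, 96, 78–105.

[3] Darvay, Z. and Takács, P. R. (2018). New method for determining search directions for interior-point algorithms in linear optimization. *Optimization Letters*, 12, 1099–1116.

[4] De Saxcé, G. and Feng, Z.-Q. (1998). The bipotential method: a constructive approach to design the complete contact law with friction and improved numerical algorithms. *Mathematical and Computer Modelling*, 28, 225–245.

[5] Haslinger, J. (1983). Approximation of the Signorini problem with friction, obeying the Coulomb law. *Mathematical Methods in the Applied Sciences*, 5, 422–437.

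[6] Howell, T. A., Le Cleac'h, S., Brüdigam, J., Kolter, J. Z., Schwager, M. and Manchester, Z. (2022). Dojo: a differentiable physics engine for robotics. arXiv:2203.00806.

[7] Kanno, Y., Martins, J. A. C. and Pinto da Costa, A. (2006). Three-dimensional quasi-static frictional contact by using second-order cone linear complementarity problem. *International Journal for Numerical Methods in Engineering*, 65, 62–83.

[8] Kheirfam, B. (2019). A new full-NT step interior-point method for circular cone optimization. *Croatian Operational Research Review*, 10. doi:10.17535/crorr.2019.0023.

[9] Kim, G., Oh, S., Kang, D. and Park, H.-W. (2026). DiffContact: differentiable contact dynamics for policy learning and contact-implicit trajectory optimization. arXiv:2610.35852.

[10] Kojima, M., Megiddo, N., Noma, T. and Yoshise, A. (1991). *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science 538. Springer.

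[11] Lewis, A. S., Luke, D. R. and Malick, J. (2009). Local linear convergence for alternating and averaged nonconvex projections. *Foundations of Computational Mathematics*, 9, 485–513.

[12] Ma, H., Végh, L. A. and Vladu, A. (2026). Newton steps are faster for linear complementarity problems. arXiv:2611.07815.

[13] Nesterov, Y. and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

[14] Nesterov, Y. and Todd, M. J. (1998). Primal-dual interior-point methods for self-scaled cones. *SIAM Journal on Optimization*, 8, 324–364.

[15] Schmieta, S. H. and Alizadeh, F. (2003). Extension of primal-dual interior point algorithms to symmetric cones. *Mathematical Programming*, 96, 409–438.

[16] Song, H., Fan, Y., Ascher, U. M. and Pai, D. K. (2026). A splitting architecture for exact reduced Coulomb friction. arXiv:2607.19599.

[17] Wang, G. Q. and Lesaja, G. (2013). Full Nesterov–Todd step feasible interior-point method for the Cartesian $P_*(\kappa)$-SCLCP. *Optimization Methods and Software*, 28, 600–618.
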